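\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Lower bounds for high-gain data assimilation with a periodic scalar sensor:
a power law with jumps and a stretched exponential without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a one-dimensional periodic jump-diffusion can be located from a scalar
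periodic sensor, observed in white noise with a large gain $\kappa$. For weak observations, Lin, Duan
and Yang reduced the nonlocal Zakai equation of this model to a local one. We show that at high gain a
local model can miss even the order of the optimal mean square error. For every $C^2$ sensor with
finitely many critical points per period, the error per unit time is at least a constant times
$\kappa^{-N}$ if the integrable jump kernel is bounded below near the origin, and at least
$\exp(-(S+o(1))\sqrt\kappa)$ if there are no jumps. The first bound is attained over long times, up to
logarithms, for sawtooth sensors and kernels that are locally bounded below on $(-r,r)$ and vanish
outside $[-r,r]$, $r<1/2$, provided an explicit number $\Psi$ is not an integer. In that case
$N=\lfloor\Psi\rfloor$. The second bound is attained over long times, with an explicit constant $S$,
for all sensors with two critical points per period.
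\end{abstract}

\section{Introduction}\label{s1}
In data assimilation one estimates the state of a random system from noisy measurements. When the
system has several scales, it is natural to replace it by a simpler effective one. Imkeller \emph{et
al.} \cite{INPY} proved a convergence rate for such a reduction of the filter of a slow--fast
diffusion. Lin, Duan and Yang \cite{LDY} considered a signal with jumps and $\eps$-periodic
coefficients, observed through a scalar sensor $\sigma(x/\eps)$. For an integrable jump kernel with a
finite second moment, they obtained a \emph{local} effective Zakai equation, in which the jumps only
affect some constants. For nonlocal equations without observations, Chen \emph{et al.} \cite{CCKW} and
Kim \emph{et al.} \cite{KNW} have since obtained quantitative homogenization results. The noise
coefficient in the effective equation of \cite{LDY} is constant, so it cancels on normalization and the
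reduced filter does not use the data. For the data to matter, the sensor must be amplified.

There is a large literature on filtering at a high gain $\kappa$, that is, with observation noise of
size $1/\kappa$. For monotone sensors, Picard \cite{Pic} constructed accurate approximate filters, and
Pardoux and Zeitouni \cite{PZ} proved a large deviation principle with speed $\kappa$. For piecewise
monotone sensors, Fleming and Pardoux \cite{FP} identified the current interval of monotonicity by
statistical tests based on the size of the fluctuations of the reading. With a periodic sensor, the
long-time error comes from \emph{cycle slips}, in which the estimate loses a whole period. For the
two-channel sensor $(\cos x,\sin x)$, Bobrovsky and Schuss \cite{BS}, Fischler and Schuss \cite{FS} and
Ezri \emph{et al.} \cite{EBS} studied slips by asymptotic methods. For a Brownian phase the slip rates
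found there are exponentially small in $\kappa$.

These works do not give the optimal error for the model of \cite{LDY}, whose sensor is scalar and whose
signal jumps. A scalar periodic function is never injective on a period, and two paths that differ by a
whole turn can produce the same readings throughout. We turn this into two lower bounds, valid for all
estimators and all $C^2$ sensors with finitely many critical points per period. If the signal has an
\textbf{integrable jump kernel}, bounded below near zero, the error per unit time is at least of order
$\kappa^{-N}$ (Theorem \ref{t1}). If it has \textbf{no jumps}, the error per unit time is at least
$\exp(-(S+o(1))\sqrt\kappa)$ (Theorem \ref{t2}), so the two-channel speed $\kappa$ is out of reach. We
prove that $S$ is sharp for all sensors with two critical points per period. We prove that $N$ is sharp
for sawtooth sensors and jumps of range less than half a period, under a non-integrality condition. We
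know of no earlier determination of either rate. Together they limit how far the reduction in
\cite{LDY} can be extended. Two signals with the same effective equation and the same sensor can need
gains $\eps^{-1-2/N}$ and of order $\eps^{-1}\log^2(1/\eps)$, respectively, to be located to within
about one period.

Several tools are borrowed. Recognizing a branch by its fluctuations is the idea of \cite{FP}.
Blockwise Fourier coefficients are used in the same way in volatility estimation by Rei\ss{}
\cite{Rei}, and the exponential tilting is Chernoff's \cite{Che}. Conditioning on phases to make
windings independent appears in Gu and Komorowski \cite{GK}. The paths with equal readings come from
the mountain climbing theorem \cite{Hom,Whi}.

Section \ref{s2} contains the assumptions and the two theorems, and Section \ref{s3} explains the two
rates in a simple case. Theorems \ref{t1} and \ref{t2} are proved in Sections \ref{s4} and \ref{s5}.
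Section \ref{s6} returns to the scaling of \cite{LDY}. Four lemmas are proved in the appendices.

\section{Statements of Main Results}\label{s2}
We write $\T=\R/\Z$. The letter $C$ denotes positive constants that do not depend on the gain or on the
time horizon.

\subsection{Problem Statement}
We measure length in periods. The signal $X$ is the Markov process on $\R$ with generator
\begin{equation}\label{gen}
\mathcal Lf(x)=a(x)f''(x)+b(x)f'(x)+\lambda(x)\int_\R c(z)\big(f(x+z)-f(x)\big)\,dz ,
\end{equation}
and the observation is
\begin{equation}\label{obs}
dY_t=\kappa\,\sigma(X_t)\,dt+dW_t,\qquad Y_0=0,
\end{equation}
where $W$ is a Brownian motion independent of $X$. The \emph{phase} $\eta_t=X_t \bmod 1$ has an
invariant density $m$. Under $\PP$ we give $X_0$ the density $m$ on $[0,1)$. Thus the initial period is
known, as it must be for a periodic sensor to locate the signal. Under $\PP_x$ we set $X_0=x$. Our
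object is the error of the optimal filter,
\[
\Err(\kappa,T)=\E\big|X_T-\E[X_T\mid Y_t,\ t\le T]\big|^2 .
\]
It is a lower bound for the mean square error of every estimator of $X_T$.

\subsection{Assumptions and Notation}
We always assume the following.
\begin{itemize}
\item[(i)] $a,b\in C^3(\T)$ and $a>0$. The function $\lambda$ is measurable, periodic, and lies between
two positive constants.
\item[(ii)] The kernel $c\ge0$ is even and $\int(1+z^2)c(z)\,dz<\infty$. We allow $c=0$.
\item[(iii)] $\sigma\in C^2(\T)$ has finitely many critical points in $\T$.
\end{itemize}
The centering condition on $b$ in \cite{LDY} is not needed. Between jumps, $X$ follows the diffusion
with generator $a\partial^2+b\partial$. Its jump times are obtained by thinning an independent Poisson
process of rate $\sup\lambda\int c$. The diffusion on $\T$ has a positive continuous transition
density, so
\begin{equation}\label{doeblin}
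\PP_x(\eta_1\in dy)\ge C^{-1}dy,\qquad C^{-1}\le m\le C .
\end{equation}
The upper bound on $m$ holds because $(am)''-(bm)'$ is a finite measure on $\T$.

The volatility of the reading $\sigma(X)$ is
\[
g=\sqrt{2a}\,|\sigma'| .
\]

\paragraph{Chains.}
Given $r>0$, a \emph{chain} with $n$ steps is a sequence $(y_j,y_j')_{0\le j\le n}$ in $\R^2$ such that
\[
y_0=y_0',\qquad y_n=y_n'+1,\qquad |y_j-y_{j-1}|<r,\qquad |y_j'-y_{j-1}'|<r,
\]
and such that $\sigma(y_j)=\sigma(y_j')$ and $\sigma'(y_j)\sigma'(y_j')\ne0$ for $0<j<n$. Let $N+1$ be
the least number of steps in a chain.

\paragraph{Climbing pairs.}
For $g_1,g_2\ge0$ and $s\in[0,1]$ put
\begin{equation}\label{hs}
h_s(g_1,g_2)=\tfrac12\Big(\sqrt{(1-s)g_1^2+sg_2^2}-(1-s)g_1-sg_2\Big).
\end{equation}
This is nonnegative and concave in $s$. For $0<s<1$ it vanishes only if $g_1=g_2$. A \emph{climbing
pair} is a Lipschitz map $\gamma=(\gamma_1,\gamma_2):[0,1]\to\R^2$ with
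\[
\sigma(\gamma_1)=\sigma(\gamma_2),\qquad\gamma_1(0)=\gamma_2(0),\qquad\gamma_1(1)=\gamma_2(1)+1 .
\]
Its action is
\[
S(\gamma)=\max_{0\le s\le1}\int_0^1\sqrt{2M_s\,h_s\big(g(\gamma_1),g(\gamma_2)\big)}\,dv,\qquad
M_s=\frac{s\,\dot\gamma_1^2}{2a(\gamma_1)}+\frac{(1-s)\,\dot\gamma_2^2}{2a(\gamma_2)} .
\]
We set $S=\inf_\gamma S(\gamma)$.

\paragraph{Unimodal and sawtooth sensors.}
Call $\sigma$ \emph{unimodal} if it has exactly two critical points in $\T$. Let $x^+$ be a maximum
point, let $x^-\in(x^+,x^++1)$ be the next minimum point, and put $z^\pm=\sigma(x^\pm)$. The integer
translates of $[x^+,x^-]$ are the \emph{falling branches}, and those of $[x^--1,x^+]$ are the
\emph{rising branches}. For $z\in(z^-,z^+)$, let $g_1(z)$ and $g_2(z)$ be the values of $g$ at level
$z$ on a falling and on a rising branch.

A unimodal sensor is a \emph{sawtooth} if, at every level $z\in(z^-,z^+)$, the slope $|\sigma'|$ is
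strictly smaller on the falling branch and $g_1(z)\ne g_2(z)$. For constant $a$ the second condition
follows from the first. For $d\in[0,1]$ there is a unique pair $x_1(d)\in[x^+,x^-]$,
$x_2(d)\in[x^--1,x^+]$ with equal levels and $x_1(d)-x_2(d)=d$. For a sawtooth and $0<d<1$,
\[
x_1'(d)=\frac{|\sigma'(x_2(d))|}{|\sigma'(x_1(d))|+|\sigma'(x_2(d))|}\in\big(\tfrac12,1\big).
\]
Define $\psi$ on $[0,1]$ and the number $\Psi$ by
\begin{equation}\label{psi}
\psi(0)=0,\qquad
\psi'(d)=\begin{cases}x_1'(d)/r,&2r<d<1-2r,\\ 1/(2r),&\text{otherwise},\end{cases}
\qquad \Psi=\psi(1).
\end{equation}

\subsection{Main Results}
\begin{theorem}[Integrable jump kernel]\label{t1}
Assume (i)--(iii), and let $c$ be bounded below by a positive constant on each compact subset of
$(-r,r)$.
\begin{itemize}
\item[(a)] The number $N$ is finite, and for all large $\kappa$ and all $T\ge1$,
\[
\Err(\kappa,T)\ge C^{-1}\,T\kappa^{-N}.
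\]
\item[(b)] Suppose also that $r<1/2$, that $c$ vanishes outside $[-r,r]$, that $\sigma$ is a sawtooth,
and that $\Psi\notin\Z$. Then $N=\lfloor\Psi\rfloor$, and for all large $\kappa$ and all $T\ge1$,
\[
\Err(\kappa,T)\le(\log\kappa)^C\big(1+T\kappa^{-N}\big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[No jumps]\label{t2}
Assume (i)--(iii) with $c=0$, and let $\delta>0$.
\begin{itemize}
\item[(a)] The number $S$ is finite, and for all large $\kappa$ and all $T\ge1$,
\[
\Err(\kappa,T)\ge T\,e^{-(S+\delta)\sqrt\kappa}.
\]
\item[(b)] Suppose also that $\sigma$ is unimodal. Then
\begin{equation}\label{S}
S=\max_{0\le s\le1}\int_{z^-}^{z^+}
\sqrt{2h_s\big(g_1(z),g_2(z)\big)\Big(\frac{s}{g_1(z)^2}+\frac{1-s}{g_2(z)^2}\Big)}\;dz ,
\end{equation}
and for all large $\kappa$ and all $T\ge1$,
\[
\Err(\kappa,T)\le C\kappa^4+T\,e^{-(S-\delta)\sqrt\kappa}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
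The exponent $N$ does not depend on the jump rate, however small. If $r>1/2$ then $N=0$, and the error
per unit time stays bounded below as $\kappa\to\infty$. The constant \eqref{S} is positive unless
$g_1\equiv g_2$. We do not prove matching upper bounds for sensors with more than two critical points,
and we do not treat the non-integrable kernels of \cite{LDY}.
\end{remark}

The next two lemmas pass from short time intervals to long ones. They are proved in Appendices A and B.

\begin{lemma}[Criterion for a lower bound]\label{low}
Let $0<t_*\le1$, and regard $\PP$ as the law of $(\eta_0,X-X_0,Y)$ on $[0,t_*]$. Put
$D=(\eta_0,\eta_{t_*},Y|_{[0,t_*]})$ and $\Delta=X_{t_*}-X_0$. Let $\QQ_1,\QQ_2\ll\PP$ be probability
measures under which $D$ has the same law. Suppose that, for a measurable function $f$, we have
$\Delta=f(D)+1$ under $\QQ_1$ and $\Delta=f(D)$ under $\QQ_2$. If
\[
\QQ_i\big(d\QQ_i/d\PP>1/\rho\big)\le\tfrac14,\qquad i=1,2,
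\]
then $\Err(\kappa,T)\ge\rho T/(8t_*)$ for all $T\ge1$.
\end{lemma}

For upper bounds, fix $1\le H\le B$ and call $[jH,(j+2)H]$ the $j$th \emph{window}. Let $\mathcal G$ be
a measurable set of pairs consisting of a signal path and observation increments on $[0,2H]$. We require
that $\mathcal G$ is invariant under integer translations of the signal and that $\osc X\le B$ on
$\mathcal G$. A signal is \emph{good} in a window, for a given observation, if the pair belongs to
$\mathcal G$ after a time shift.

\begin{lemma}[Criterion for an upper bound]\label{up}
Let $0<\rho\le1$, and suppose that the following hold.
\begin{itemize}
\item[(a)] $\sup_x\E_x\big[(1+B^{-1}\osc_{[0,2H]}X)^2;\ \mathcal G^c\big]\le\rho$.
\item[(b)] If two signals $X,X'$ are good for the same observation in a run of consecutive windows,
then there is one integer $k$ such that each of these windows contains a time $t$ with
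$|X_t-X_t'-k|\le1$.
\end{itemize}
Then $\Err(\kappa,T)\le CB^2(1+\rho T)$, where $C$ depends only on the coefficients in \eqref{gen}.
Without (a) and (b), one still has $\Err(\kappa,T)\le CT$ for $T\ge1$.
\end{lemma}

\section{Ideas of Proof in a Simplified Setting}\label{s3}
This section is heuristic and is not used later. Take $a=1/2$ and $b=0$, and let $\sigma$ be a piecewise
linear wave of height $Z$ with slopes $-g_1$ and $g_2$. The signal can go from a maximum to a minimum to
the right or to the left. The two endpoints differ by one period, so a slip occurs when one descent is
mistaken for the other.

Suppose that there are no jumps. The two descents give the same trend in the readings, but different
fluctuations: on branch $i$ the observation has spectral density $1+\kappa^2g_i^2/\omega^2$. The
Chernoff exponent of order $s$ between these two Gaussian laws is $\kappa h_s$ per unit time. A short
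descent is therefore easier to confuse. On the other hand, a descent in time $t$ has probability about
$\exp(-Z^2/(2g_i^2t))$. The total exponent is
\[
\max_s\min_t\Big\{\frac{Z^2}{2t}\Big(\frac s{g_1^2}+\frac{1-s}{g_2^2}\Big)+\kappa h_st\Big\}
=S\sqrt\kappa ,
\]
and the best $t$ is of order $\kappa^{-1/2}$.

With jumps, the signal can run through a chain of $n$ steps within time $1/\kappa$. This is too short
for the fluctuations to reveal the branch, and it happens at a rate of order $\kappa^{-(n-1)}$. To prove
that nothing is cheaper, we must also consider jumps within time $\kappa^{-2}$ of each other, which look
like one jump, and jumps between points of equal level, which do not show in the reading.

\section{Proof of Theorem \ref{t1}}\label{s4}
The proof has two steps: the lower bound and the upper bound. From now on $L=\sqrt\kappa$.

\subsection{The Lower Bound}
\begin{lemma}\label{climb}
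Under (iii), climbing pairs exist, and chains exist for every $r>0$.
\end{lemma}
\begin{proof}
We use the mountain climbing theorem \cite{Hom,Whi}. If $f_1,f_2:[0,1]\to[0,1]$ are continuous,
piecewise strictly monotone, and fix $0$ and $1$, then there are continuous $u_1,u_2:[0,1]\to[0,1]$
fixing $0$ and $1$ with $f_1\circ u_1=f_2\circ u_2$.

Let $x^+$ be a global maximum point of $\sigma$ and $x^-\in(x^+,x^++1)$ a global minimum point. By the
theorem, $(x^+,x^+)$ and $(x^-,x^--1)$ are connected within the subset $\{\sigma(y)=\sigma(y')\}$ of
$[x^+,x^-]\times[x^--1,x^+]$. This subset is a finite union of points and of arcs along which both
coordinates are monotone. So the two points are joined in it by a rectifiable path, which gives a
climbing pair. Only finitely many points of the path have a critical level. A fine subdivision whose
interior points avoid them is a chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
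Take a chain with $n=N+1$ steps and let $t_*=1/\kappa$. Define $\QQ_1$ as follows, using independent
random choices. Define $\QQ_2$ in the same way, with $y_j'$ in place of $y_j$.
\begin{itemize}
\item The jump times are the order statistics of $n$ uniform points of $[0,t_*]$.
\item The starting point is uniform on a short interval centered at $y_0$. The landing point of the last
jump is uniform on a short interval centered at $y_n$.
\item For $0<j<n$, a level $Z_j$ is drawn uniformly from a short interval centered at $\sigma(y_j)$. The
$j$th jump lands at the solution of $\sigma(x)=Z_j$ near $y_j$.
\item Between jumps, $X$ follows the diffusion, conditioned to stay within $C/L$ of its latest starting
or landing point $\bar X_t$. Here $C$ is so large that each conditioning event has probability at least
$1/2$.
\item The observation is $dY=\kappa\sigma(\bar X_t)\,dt+d\bar W$, with an independent Brownian motion
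$\bar W$.
\end{itemize}
The short intervals have a common length, independent of $\kappa$. We choose it so that, for large
$\kappa$, all jumps lie in a fixed compact subset of $(-r,r)$, and $\Delta$ is within $1/4$ of $y_n-y_0$
under $\QQ_1$ and of $y_n'-y_0$ under $\QQ_2$.

The process $\sigma(\bar X)$, the starting point and the last diffusion piece modulo $1$ have the same
joint law under both measures. Hence so does $D$. Let $f(D)$ be the representative of
$\eta_{t_*}-\eta_0$ nearest to $y_n'-y_0$. It has the property required in Lemma \ref{low}.

Under $\QQ_i$ the jump times have density $n!\,\kappa^n$, and the starting and landing points have
bounded densities. Under $\PP$ the corresponding factors are $m(X_0)$, the jump intensities
$\lambda(X_{t-})c(X_t-X_{t-})$, and $\exp(-\|c\|_{L^1}\int_0^{t_*}\lambda(X_t)\,dt)$. All of these are
bounded below. By Girsanov's theorem for $Y$ given $X$,
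\[
\frac{d\QQ_i}{d\PP}\le C\kappa^n\exp\Big(\int_0^{t_*}R\,d\bar W+\frac12\int_0^{t_*}R^2dt\Big),\qquad
R=\kappa\big(\sigma(\bar X)-\sigma(X)\big).
\]
Since $|R|\le CL$, we have $\int_0^{t_*}R^2dt\le C$. So Lemma \ref{low} applies with
$\rho=C^{-1}\kappa^{-n}$ and gives $\Err\ge C^{-1}T\kappa^{1-n}$.
\end{proof}

\subsection{The Upper Bound}
We need two lemmas on reading the phase and one geometric lemma. For $K>0$, a \emph{block} is a time
interval of length $\tau=K/\kappa$. Put $\omega_k=\pi k/K$ and
\[
e_k(u)=\sqrt{2/K}\cos\omega_ku,\qquad f_k(u)=\sqrt{2/K}\sin\omega_ku,\qquad k\ge1 .
\]
On the block $[0,\tau]$, and by translation on any block, define
\begin{equation}\label{V}
V_k=L\int_0^\tau e_k(\kappa t)\,dY_t,\qquad\Gamma=L\big(\sigma(X_\tau)-\sigma(X_0)\big).
\end{equation}

\begin{lemma}\label{block}
Let $c=0$ and fix $K$. If $\kappa\to\infty$ and $x_\kappa\to x$, then under $\PP_{x_\kappa}$ the
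variable $\Gamma$ and any finitely many $V_k$ converge jointly in law to
\[
g(x)\sum_{k\ge1}\beta_k\int_0^Kf_k\,du\qquad\text{and}\qquad -g(x)\beta_k/\omega_k+w_k,
\]
where all $\beta_k,w_k$ are independent standard normal variables. For each real $p$, the expectation
$\E_xe^{p\Gamma}$ is bounded uniformly in $x$ and $\kappa\ge1$.
\end{lemma}
\begin{proof}
By It\^o's formula, $u\mapsto L(\sigma(X_{u/\kappa})-\sigma(X_0))$ has drift $O(1/L)$ and bounded
volatility $g(X_{u/\kappa})$. This gives the exponential moments. It also gives convergence in law on
$[0,K]$ to $g(x)\xi$, where $\xi$ is a standard Brownian motion. Since $\int e_k=0$, the limit of $V_k$
is $g(x)\int e_k\xi\,du+w_k$. Put $\beta_k=\int f_k\,d\xi$. Integration by parts gives
$\int e_k\xi\,du=-\beta_k/\omega_k$, and expanding the constant $1$ in the basis $(f_k)$ gives the
formula for $\xi(K)$.
\end{proof}

For the rest of this section we assume the hypotheses of Theorem \ref{t1}(b) and write
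$\ell=\log\kappa$.

\begin{lemma}\label{phase}
Let $\delta>0$ and $\tau_2\asymp\ell^2/\kappa$. There is a statistic $\hat q$ of $Y|_{[0,\tau_2]}$ such
that, for large $\kappa$ and all $x$,
\[
\PP_x\Big(X\text{ has no jump in }[0,\tau_2],\ \sup_{t\le\tau_2}\dist(X_t-\hat q,\Z)>\delta\Big)
\le e^{-\ell^2/C}.
\]
\end{lemma}
\begin{proof}
Until its first jump $X$ agrees with the diffusion, so we may take $c=0$. The map
$J=(\sigma,(2+g^2)^{-1/2}):\T\to\R^2$ is continuous, and it is injective because $g_1(z)\ne g_2(z)$.
Hence its inverse is uniformly continuous. It suffices to estimate $J(X_0)$ to any fixed accuracy, with
failure probability $e^{-\ell^2/C}$, and to choose $\hat q$ with $J(\hat q)$ nearest to the estimate.

The probability that $X$ moves by a fixed amount in time $\tau_2$ is at most $e^{-1/(C\tau_2)}$. We
estimate $\sigma(X_0)$ by $Y_{\tau_2}/(\kappa\tau_2)$, whose noise has variance $1/(\kappa^2\tau_2)$.
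For the second coordinate take $K=\pi$, and average $\exp(-V_1^2/2)$ over the $\asymp\ell^2$ consecutive
blocks in $[0,\tau_2]$. By Lemma \ref{block}, $\E_x\exp(-V_1^2/2)\to(2+g(x)^2)^{-1/2}$ uniformly in $x$.
By the Azuma--Hoeffding inequality, the average differs from the average of the conditional means by a
fixed amount with probability at most $e^{-\ell^2/C}$.
\end{proof}

The geometric lemma is proved in Appendix C.

\begin{lemma}\label{geom}
Let $(y_j,y_j')_{0\le j\le n}$ satisfy $\sigma(y_j)=\sigma(y_j')$, $y_0=y_0'$ and $y_n-y_n'\ge1$.
Suppose that $|y_j-y_{j-1}|\le k_jr$ and $|y_j'-y_{j-1}'|\le k_j'r$ with integers $k_j,k_j'\ge0$. Then
\[
\sum_{j=1}^n\Big[(k_j-\tfrac12)_++(k_j'-\tfrac12)_+\Big]\ge\Psi .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}(b)]
\emph{The value of $N$.} By Lemma \ref{geom} with $k_j=k_j'=1$, every chain has at least
$n=\lceil\Psi\rceil$ steps. Conversely, there are $0<d_1<\dots<d_{n-1}<1$ with $d_1<2r$,
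$d_{n-1}>1-2r$ and $x_1(d_{j+1})-x_1(d_j)<r$. Indeed, if $r>1/4$ then $n=2$ and we take $d_1=1/2$. If
$r<1/4$, we use $x_1(1-2r)-x_1(2r)=(\Psi-2)r<(n-2)r$. The value $r=1/4$ gives $\Psi=2$ and is excluded.

Put $(y_j,y_j')=(x_1(d_j),x_2(d_j))$. Let $y_0=y_0'$ be the midpoint of $y_1$ and $y_1'$, and let
$y_n=y_n'+1$ be the midpoint of $y_{n-1}$ and $y_{n-1}'+1$. Since $|x_2'|<x_1'$, this is a chain. Thus
$N=\lfloor\Psi\rfloor<\Psi$.

\emph{Good signals.} Take $H=1$ and $B=\ell^2$. Divide each unit time interval into equal \emph{coarse
cells} of length $\tau_2\asymp\ell^2/\kappa$, and each of these into equal \emph{fine cells} of length
$\tau_1\asymp\ell^2/\kappa^2$. Put $\tau_3=\ell^3/\kappa$. Call the gap between two successive jumps
\emph{short} if it is at most $\ell^3/\kappa^2$. For a small $\delta>0$, fixed below, define
$\mathcal G$ by four conditions.
\begin{itemize}
\item[(G1)] $\osc X\le B$. Jumps have size at most $r$ and avoid the endpoints of cells. The continuous
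part of $X$ varies by at most $\delta$ on every interval of length $\tau_3$.
\item[(G2)] On each fine cell without a jump, $\sigma(X_t)$ stays within $\delta$ of the increment of
$Y$ over the cell divided by $\kappa\tau_1$.
\item[(G3)] On each coarse cell without a jump, $\dist(X_t-\hat q,\Z)\le\delta$, where $\hat q$ is the
statistic of Lemma \ref{phase} for that cell.
\item[(G4)] In every interval of length $\tau_3$, the number of jumps plus the number of short gaps
between them is at most $N$.
\end{itemize}
The oscillation of $X$ on $[0,2]$ has bounded exponential moments, and the noise in (G2) has variance
$\asymp\ell^{-2}$. With Lemma \ref{phase}, the exponential martingale inequality and a union bound over
the cells, we see that (G1)--(G3) fail with probability at most $e^{-\ell^2/C}$.

If (G4) fails, there are $k\le N+1$ successive jumps within time $\tau_3$, with $i$ specified short
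gaps, where $k+i\ge N+1$. The expected number of such configurations in the dominating Poisson process
on $[0,2]$ is at most
\[
C(\ell^3/\kappa)^{k-1-i}(\ell^3/\kappa^2)^i\le C\ell^{3N}\kappa^{-N}.
\]
So condition (a) of Lemma \ref{up} holds with $\rho=C\ell^{3N}\kappa^{-N}$.

\emph{Two good signals cannot slip.} Let $X,X'$ be good for the same observation in a run of windows.
Call a coarse cell \emph{quiet} if neither signal jumps in it. By (G4), among any $2N+1$ consecutive
coarse cells one is quiet. By (G3), on a quiet cell $X-X'$ is within $2\delta$ of an integer. For
condition (b) of Lemma \ref{up}, it suffices to show that two successive quiet cells give the same
integer. For large $\kappa$ these cells lie in an interval of length $\tau_3$, and hence in one window.

Between them, call a maximal run of fine cells, each containing a jump of $X$ or $X'$, a \emph{burst}.
There are $n'\le2N$ bursts, each with at most $2N$ cells, so all gaps inside a burst are short. Let $X$
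and $X'$ make $k_j$ and $k_j'$ jumps in the $j$th burst. By (G4), $\sum_j(2k_j-1)_+\le N$, and the same
holds for $k_j'$. Therefore
\begin{equation}\label{budget}
\sum_j\Big[(k_j-\tfrac12)_++(k_j'-\tfrac12)_+\Big]\le N<\Psi .
\end{equation}
Sample $(X,X')$ once in each of the two quiet cells and once between any two successive bursts. By (G1)
and (G2), the resulting points $(y_j,y_j')_{0\le j\le n'}$ satisfy
\[
|\sigma(y_j)-\sigma(y_j')|\le2\delta,\qquad|y_j-y_{j-1}|\le k_jr+\delta,\qquad
|y_j'-y_{j-1}'|\le k_j'r+\delta .
\]
Suppose that the two integers differ. After integer translations, and possibly an exchange of $X$ and
$X'$, we also have $y_0\in[0,1]$, $|y_0-y_0'|\le2\delta$ and $y_{n'}-y_{n'}'\ge1-2\delta$.

These conditions on a finite sequence do not involve $\kappa$. If they could be met together with
\eqref{budget} for arbitrarily small $\delta$, a convergent subsequence would contradict Lemma
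\ref{geom}. We fix $\delta$ so small that they cannot be met. Lemma \ref{up} then gives the upper bound.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}
This proof also consists of a lower and an upper bound. Both use the following Gaussian computation,
proved in Appendix D. For $0<s<1$ put
\[
h^{(1)}=h_s+(1-s)\,\partial_sh_s,\qquad h^{(2)}=h_s-s\,\partial_sh_s .
\]
These are continuous functions of $(g_1,g_2)\in[0,\infty)^2$.

\begin{lemma}\label{gauss}
Fix $s\in(0,1)$. Let $\varphi_{i,k}$ be the centered normal density with variance $1+g_i^2/\omega_k^2$,
and put
\[
\chi_k=-\log\int\varphi_{1,k}^s\varphi_{2,k}^{1-s},\qquad
\varphi_k=e^{\chi_k}\varphi_{1,k}^s\varphi_{2,k}^{1-s}.
\]
\begin{itemize}
\item[(a)] As $K\to\infty$, uniformly for bounded $g_1,g_2\ge0$,
\[
\sum_{\sqrt K<k\le K^2}\chi_k=Kh_s+o(K),\qquad
\sum_{1\le k\le K^2}\int\varphi_k\log\frac{\varphi_k}{\varphi_{i,k}}=Kh^{(i)}+o(K).
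\]
\item[(b)] Let $\beta,w$ be independent standard normal variables and $V=\pm g_i\beta/\omega_k+w$.
Reweight their law by $(\varphi_k/\varphi_{i,k})(V)$. Then $(\beta,w)$ remains centered Gaussian, and
the variances of $\beta$, $w$ and $\log(\varphi_k/\varphi_{i,k})(V)$ are bounded by a constant depending
only on $s$.
\end{itemize}
\end{lemma}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem \ref{t2}(a)]
Lemma \ref{climb} shows that $S<\infty$. Fix a climbing pair $\gamma$. We verify the hypotheses of Lemma
\ref{low} with $L^{-1}\log(1/\rho)$ at most $S(\gamma)$ plus an arbitrarily small constant.

\emph{Step 1: reduction to Brownian motion.} In the coordinate $\int_0^x(2a)^{-1/2}$, the signal is a
Brownian motion with a periodic $C^1$ drift $\tilde b$. We work in this coordinate and keep the same
letters. Then $g=|\sigma'|$ and $M_s=s\dot\gamma_1^2+(1-s)\dot\gamma_2^2$, and $\gamma_1(1)-\gamma_2(1)$
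is one period. The density of the signal law with respect to Wiener measure is
\[
\exp\Big(\int_{X_0}^{X_t}\tilde b(x)\,dx-\frac12\int_0^t(\tilde b'+\tilde b^2)(X_u)\,du\Big).
\]
It is bounded below when $t\le1$ and $X_t-X_0$ is bounded. In view of \eqref{doeblin}, it suffices to
bound $d\QQ_i/d\PP^0$, where under $\PP^0$ the signal is a Brownian motion with uniform initial phase
and $Y$ is given by \eqref{obs}.

\emph{Step 2: the time spent along the path.} Let $\delta\in(0,1/2)$ be small. Evaluate $h_s$ and
$h^{(i)}$ at $(g(\gamma_1(v)),g(\gamma_2(v)))$, and put
\[
F(s)=\int_0^1\sqrt{2(M_s+\delta)(h_s+\delta)}\,dv .
\]
The function $F$ is positive and concave on $[0,1]$, and differentiable on $(0,1)$. Fix a maximizer $s$
of $F$ on $[\delta,1-\delta]$, and set
\[
\theta(v)=\sqrt{\frac{M_s+\delta}{2(h_s+\delta)}},\qquad
A_i=\int_0^1\Big(\frac{\dot\gamma_i^2+\delta}{2\theta}+\theta\,(h^{(i)}+\delta)\Big)dv .
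\]
The function $\theta$ lies between two positive constants. Direct calculation gives
\[
A_1=F(s)+(1-s)F'(s),\qquad A_2=F(s)-sF'(s).
\]
If $\delta<s<1-\delta$, then $F'(s)=0$. If $s=1-\delta$, concavity and positivity give
$0\le F'(s)\le F(s)/s$. The case $s=\delta$ is symmetric. In all cases
\begin{equation}\label{Ai}
\max(A_1,A_2)\le\frac{\max F}{1-\delta},
\end{equation}
and the right side tends to $S(\gamma)$ as $\delta\to0$.

\emph{Step 3: the measures $\QQ_i$.} Put
\[
n=\lfloor L^{9/10}\rfloor,\qquad K=\frac Ln\int_0^1\theta\,dv\asymp L^{1/10},\qquad
\tau=K/\kappa,\qquad t_*=n\tau\asymp1/L .
\]
Choose $0=v_0<\dots<v_n=1$ with $L\int_{v_j}^{v_{j+1}}\theta\,dv=K$. Let $y_i^j=\gamma_i(v_j)$ and
$z^j=\sigma(y_1^j)=\sigma(y_2^j)$. Then $|y_i^{j+1}-y_i^j|\le CK/L$. Under $\QQ_i$ we set
\[
X_{j\tau}=y_i^j+U_j/\kappa,\qquad 0\le j\le n,
\]
with independent $U_j$ uniform on $[0,1]$.

On the $j$th block use the time $u=\kappa(t-j\tau)\in[0,K]$. Write $X$ as its linear interpolation plus
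$\xi(u)/L$. Let $z(u)$ interpolate linearly between $z^j$ and $z^{j+1}$, and let $\Pi$ be the orthogonal
projection onto the span of the $f_k$ with $k\le K^2$. Define $w$ by
\begin{equation}\label{w}
L\,dY=Lz(u)\,du+\sigma'(y_i^j)\,\Pi\xi(u)\,du+dw(u).
\end{equation}
Given the points $X_{j\tau}$, the pairs $(\xi,w)$ determine $(X,Y)$.

As a reference law, let $\xi$ be a standard Brownian bridge on $[0,K]$ and $w$ an independent Brownian
motion. Then $\xi=\sum_k\beta_kf_k/\omega_k$, where the $\beta_k$ and the $w_k=\int f_k\,dw$ are
independent standard normal variables. For $k\le K^2$ the variable
\[
\tilde V_k=\int f_k\,(L\,dY-Lz\,du)=\sigma'(y_i^j)\beta_k/\omega_k+w_k
\]
has the density $\varphi_{i,k}$ of Lemma \ref{gauss}, with $(g_1,g_2)=(g(y_1^j),g(y_2^j))$. Under
$\QQ_i$, the pairs $(\xi,w)$ of different blocks are independent of each other and of the $U_j$. Each
has the reference law reweighted by $\prod_{k\le K^2}(\varphi_k/\varphi_{i,k})(\tilde V_k)$.

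Under either measure, the sine coefficients of $L\,dY-Lz\,du$ are independent. They have density
$\varphi_k$ for $k\le K^2$ and are standard normal for $k>K^2$. They are also independent of $U_0$ and
$U_n$. Hence $D$ has the same law under $\QQ_1$ and $\QQ_2$. The two phases determine $U_0$ and $U_n$,
and for given $U_0,U_n$ the displacements differ by exactly one period, as Lemma \ref{low} requires.

\emph{Step 4: the likelihood ratio.} Under $\PP^0$, given the points $X_{j\tau}$, the processes $\xi$
are independent Brownian bridges. Given $X$, the process $w$ in \eqref{w} is a Brownian motion with
drift
\[
R=R_0+\sigma'(y_i^j)(\xi-\Pi\xi),\qquad R_0=L\sigma(X)-Lz-\sigma'(y_i^j)\xi .
\]
By Taylor's formula, $|R_0|\le C(K^2+\xi^2)/L$. We obtain
\begin{equation}\label{llr}
\log\frac{d\QQ_i}{d\PP^0}=O(n\log\kappa)+\sum_j\frac{(y_i^{j+1}-y_i^j)^2}{2\tau}
+\sum_j\sum_{k\le K^2}\log\frac{\varphi_k}{\varphi_{i,k}}(\tilde V_k)
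+\sum_j\Big(\frac12\int R^2du-\int R\,dw\Big).
\end{equation}
The first two terms come from the densities of the points $X_{j\tau}$, and $n\log\kappa=o(L)$. By the
Cauchy--Schwarz inequality, the first sum is at most $L\int_0^1\dot\gamma_i^2/(2\theta)\,dv$. By Lemma
\ref{gauss}, under $\QQ_i$ the second sum has mean $L\int_0^1\theta h^{(i)}dv+o(L)$ and variance
$O(nK^2)=o(L^2)$.

For the last sum, let $\|\cdot\|$ be the norm of $L^2(0,K)$, and take expectations under $\QQ_i$. By
Lemma \ref{gauss}(b), $\xi(u)$ is centered Gaussian with variance at most $CK$. Hence
\[
\E\|R_0\|^2\le CK^5/L^2,\qquad\E\|\xi-\Pi\xi\|^2=\sum_{k>K^2}\omega_k^{-2}\le C .
\]
Moreover $\Pi R=\Pi R_0$, and the $w_k$ with $k>K^2$ are standard normal and independent of $X$.
Therefore
\[
\E\Big|\int R\,dw\Big|\le\big(\E\|R_0\|^2\big)^{1/2}\Big(\sum_{k\le K^2}\E w_k^2\Big)^{1/2}
+\big(\E\|R\|^2\big)^{1/2}\le CK^{7/2}/L+C\le C .
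\]
So the last sum in \eqref{llr} has $L^1(\QQ_i)$ norm $O(n)=o(L)$.

It follows that $\log(d\QQ_i/d\PP)\le(A_i+\delta)L$ with $\QQ_i$-probability tending to one. We apply
Lemma \ref{low} and \eqref{Ai}, with $\gamma$ nearly optimal and $\delta$ small.
\end{proof}

\subsection{The Upper Bound}
Let $\sigma$ be unimodal, and denote the right side of \eqref{S} by $S_0$. The map
$d\mapsto(x_1(d),x_2(d))$ is a climbing pair, and a change of variable shows that its action is $S_0$.
So $S\le S_0<\infty$. We prove the upper bound with $S_0$ in place of $S$. Together with part (a), and
letting $T\to\infty$, this gives $S=S_0$. If $S_0=0$, the bound $\Err\le CT$ suffices.

Assume $S_0>0$, and fix a maximizer $s\in(0,1)$ in \eqref{S}. On the open set
$\mathcal U=\{z:g_1(z)\ne g_2(z)\}$ define continuous functions $\nu>0$, $p_1$, $p_2$ and $\alpha$ by
\[
\nu^2\Big(\frac s{g_1^2}+\frac{1-s}{g_2^2}\Big)=2h_s,\qquad p_i=\frac\nu{g_i^2},\qquad
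\alpha=\frac{\nu^2}2\Big(\frac1{g_1^2}-\frac1{g_2^2}\Big).
\]
They satisfy
\begin{equation}\label{ident}
\tfrac12p_1^2g_1^2=h_s+(1-s)\alpha,\qquad\tfrac12p_2^2g_2^2=h_s-s\alpha,\qquad
\int_{\mathcal U}\big(sp_1+(1-s)p_2\big)\,dz=S_0 .
\end{equation}
We first construct a test for the branch on a single block, using the variables in \eqref{V}.

\begin{lemma}\label{test}
Let $\mathcal C\subset\mathcal U$ be compact and $0<\delta<1$. There is a $K$ with the following
property. Each $z\in\mathcal C$ has a neighborhood $I(z)\subset\mathcal U$ and a bounded continuous
function $\Lambda_z$ of finitely many $V_k$ such that, for large $\kappa$, for both signs, and for all
$x$ with $\sigma(x)\in I(z)$,
\begin{align*}
\E_x\exp\big(\pm(1-\delta)p_1(z)\Gamma-(1-s)\Lambda_z\big)&\le1
&&\text{if $x$ is on a falling branch},\\
\E_x\exp\big(\pm(1-\delta)p_2(z)\Gamma+s\Lambda_z\big)&\le1&&\text{if $x$ is on a rising branch}.
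\end{align*}
\end{lemma}
\begin{proof}
With $g_i=g_i(z)$, consider first the unbounded statistic
\[
\Lambda=K\alpha(z)+\sum_{\sqrt K<k\le K^2}\log\frac{\varphi_{1,k}}{\varphi_{2,k}}(V_k)
\]
in the Gaussian limit of Lemma \ref{block}, at a point of level $z$ on a falling branch. The factor
$e^{-(1-s)\Lambda}$ has mean $\exp(-(1-s)K\alpha-\sum\chi_k)$. After normalization it reweights the
pairs $(\beta_k,w_k)$ with $\sqrt K<k\le K^2$ as in Lemma \ref{gauss}(b). We have $\sum_k(\int f_k)^2=K$
and $(\int f_k)^2\le CK/k^2$. So under the reweighted law, $\Gamma$ is centered Gaussian with variance
at most $g_1^2(K+C\sqrt K)$. By Lemma \ref{gauss}(a) and \eqref{ident}, the logarithm of the first
expectation is at most
\[
K\Big(\tfrac12(1-\delta)^2p_1^2g_1^2-h_s-(1-s)\alpha+o(1)\Big)
=-K\Big(\tfrac12(2\delta-\delta^2)p_1^2g_1^2+o(1)\Big).
\]
This is negative for large $K$, uniformly in $z\in\mathcal C$. On a rising branch the factor
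$e^{s\Lambda}$ has mean $\exp(sK\alpha-\sum\chi_k)$, and the second identity in \eqref{ident} gives the
same conclusion. Fix such a $K$.

Let $\Lambda_z$ be $\Lambda$ truncated at $\pm M$. For large $M$, all four Gaussian expectations remain
strictly below $1$ by dominated convergence. By Lemma \ref{block} and uniform integrability, the actual
expectations converge to them whenever $\kappa\to\infty$ and $x$ tends to the point of level $z$ on the
given branch. This provides $I(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
\emph{Intervals of levels.} Choose a finite union $\mathcal C\subset\mathcal U$ of compact intervals
that carries all but $\delta$ of the integral in \eqref{ident}. Apply Lemma \ref{test}, and shrink each
$I(z)$ so that $p_1$ and $p_2$ vary by at most $\delta$ on it. Cut $\mathcal C$ into small intervals and
shorten them slightly. This gives disjoint closed intervals $I_l\subset I(z_l)$, $1\le l\le n$, such
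that for all small $\delta'>0$,
\begin{equation}\label{P}
sP_1+(1-s)P_2\ge S_0-C\delta,\qquad\text{where }P_i=\sum_l(|I_l|-2\delta')\,p_i(z_l).
\end{equation}
In terms of the form $C\delta$, the constant does not depend on $\delta$. Fix $\delta'$ so small that
also $|I_l|>2\delta'$ and the $4\delta'$-neighborhood of $I_l$ lies in $I(z_l)$.

\emph{Passages.} Let $H\in[\kappa,\kappa+1]$ be a multiple of $\tau=K/\kappa$, and let $B=\kappa^2$. For
each block, let $\hat Z$ be the increment of $Y$ divided by $\kappa\tau$. Call the block \emph{top} if
$\hat Z\ge z^+-2\delta'$, \emph{bottom} if $\hat Z\le z^-+2\delta'$, and \emph{extreme} in either case.
A \emph{passage} consists of two successive extreme blocks of different kinds and the blocks between
them, which we call its inner blocks.

In a passage from top to bottom, take the first block with $\hat Z$ below $I_l$ and the last earlier
block with $\hat Z$ above $I_l$. Let $\mathcal J_l$ be the set of blocks strictly between these two. For
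a passage from bottom to top, exchange ``above'' and ``below''. The sets $\mathcal J_l$ are disjoint,
since $\hat Z\in I_l$ on $\mathcal J_l$. The \emph{score} of the passage is the sum over $l$ of the
values of $\Lambda_{z_l}$ on the blocks of $\mathcal J_l$. Passages and scores depend only on $Y$. Put
$\vartheta=(1-\delta)(P_1-P_2)$, and define $\mathcal G$ by three conditions.
\begin{itemize}
\item[(H1)] $X$ is continuous, and $|\sigma(X_t)-\hat Z|\le\delta'$ throughout every closed block.
\item[(H2)] $\osc X\le B$, and $X$ visits $x^++\Z$ in both $[0,H]$ and $[H,2H]$.
\item[(H3)] During the inner blocks of every passage, $X$ is on a falling branch if the score exceeds
$\vartheta L$, and on a rising branch otherwise.
\end{itemize}

\emph{Probability of failure.} The noise in $\hat Z$ has variance $1/(K\kappa)$. By Gaussian tail bounds
and \eqref{doeblin}, (H1) and (H2) fail with probability at most $e^{-\kappa/C}$.

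Assume (H1). During the inner blocks of a passage, $X$ meets no critical point, so it stays on one
branch. Each block of $\mathcal J_l$ starts with $\sigma(X)\in I(z_l)$. Across $\mathcal J_l$, the level
$\sigma(X)$ moves by at least $|I_l|-2\delta'$ in the direction of the passage.

Fix a direction and deterministic disjoint intervals of blocks $\mathcal J_1,\dots,\mathcal J_n$ in
$[0,2H]$. The number of choices is polynomial in $\kappa$. For each block of $\mathcal J_l$, take the
first exponential in Lemma \ref{test}, with $z=z_l$ and the sign of the chosen direction. Multiply it by
the indicator that the block starts on a falling branch with level in $I(z_l)$. By the Markov property,
the product of all these factors has mean at most $1$. Suppose that a passage with these data runs along
a falling branch, has score at most $\vartheta L$, and (H1) holds. Then the product is at least
\[
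\exp\big(L[(1-\delta)P_1-(1-s)\vartheta]\big)=\exp\big(L(1-\delta)[sP_1+(1-s)P_2]\big).
\]
For a rising branch and a score above $\vartheta L$, the second exponential gives the bound
$\exp(L[(1-\delta)P_2+s\vartheta])$, which is the same number. By Markov's inequality and \eqref{P},
\[
\sup_x\PP_x(\mathcal G^c)\le e^{-(S_0-C\delta)L}
\]
for large $\kappa$. Also $\PP_x(\osc_{[0,2H]}X>y)\le Ce^{-y^2/(C\kappa)}$ for $y\ge B$. So condition (a)
of Lemma \ref{up} holds with $\rho=e^{-(S_0-C\delta)L}$.

\emph{Two good signals cannot slip.} Let $X$ be good in a run of windows. By (H1) and (H2), each half
window contains a top block. Hence any two successive extreme blocks lie in one window. On a top block,
define the \emph{anchor} of $X$ as the maximum point lying between the same two successive minimum
points as $X$. On a bottom block define it in the same way, with maxima and minima exchanged.

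By (H1), the anchor does not change between successive extreme blocks of the same kind. Across a passage
it moves from one end of the branch used to the other. By (H3), this displacement is determined by $Y$.
So if $X$ and $X'$ are good for the same observation, their anchors differ by a constant integer $k$,
and $|X-X'-k|\le1$ on top blocks. This is condition (b).

Lemma \ref{up} now gives $\Err\le C\kappa^4(1+Te^{-(S_0-C\delta)L})$. Since $\delta$ is arbitrary, the
proof is complete.
\end{proof}

\section{Application to Data Assimilation}\label{s6}
The signal with integrable jump kernel in \cite{LDY} is $x^\eps_t=\eps X_{t/\eps^2}$. Its generator is
\[
a\Big(\frac x\eps\Big)f''(x)+\frac1\eps b\Big(\frac x\eps\Big)f'(x)
+\frac1{\eps^3}\lambda\Big(\frac x\eps\Big)\int_\R c\Big(\frac{x-y}\eps\Big)\big(f(y)-f(x)\big)\,dy .
\]
We observe it with a gain $A$,
\[
dy_t=A\,\sigma(x_t^\eps/\eps)\,dt+dW_t .
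\]
The case $A=1$ is the one in \cite{LDY}. Let $E^\eps(t)$ be the least mean square error of an estimate
of $x^\eps_t$ from $y|_{[0,t]}$, with $X_0$ as in Section \ref{s2}.

\begin{theorem}\label{t3}
Fix $t>0$ and $\beta>0$, and let $\eps\to0$.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem \ref{t1}(b), let $A=\eps^{-1-\beta}$. Then
$E^\eps(t)=\eps^{\beta N+o(1)}$ if $\beta N\le2$, and $E^\eps(t)\le\eps^{2-o(1)}$ if $\beta N\ge2$.
\item[(b)] Under the hypotheses of Theorem \ref{t2}(b), with $S>0$, let
$A=\eps^{-1}\beta^2\log^2(1/\eps)$. Then $E^\eps(t)=\eps^{\beta S+o(1)}$ if $\beta S\le2$. Moreover,
$E^\eps(t)\le\eps^{2-o(1)}$ for every gain $A\ge4S^{-2}\eps^{-1}\log^2(1/\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
The process $Y_u=\eps^{-1}y_{\eps^2u}$ satisfies \eqref{obs} with $\kappa=\eps A$. Hence
$E^\eps(t)=\eps^2\Err(\eps A,t/\eps^2)$, and we substitute the bounds of Theorems \ref{t1} and \ref{t2}.
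For the last assertion we also use that $\Err$ is nonincreasing in $\kappa$. Indeed, for $0<q<1$ and an
independent Brownian motion $W'$, the process $qY+\sqrt{1-q^2}\,W'$ is an observation with gain
$q\kappa$.
\end{proof}

\begin{example}
Take $a$ constant, $b=0$, $\lambda=1$ and $c=\lambda_0\mathbf 1_{[-r,r]}$, with $\lambda_0>0$ and
$r<1/4$. For $0<\mu<1$ define a smooth periodic sensor by
\[
\sigma(x)=\cos u,\qquad2\pi x=u-\mu\cos u .
\]
Assumptions (i)--(v) of \cite{LDY} hold, and the effective diffusion coefficient is
$Q=a+\lambda_0r^3/3$. The signal with generator $Q\partial^2$ and no jumps has the same effective
equation.

At the level $\cos u$, $0<u<\pi$, the slope $|\sigma'|$ equals $2\pi\sin u/(1+\mu\sin u)$ on the falling
branch and $2\pi\sin u/(1-\mu\sin u)$ on the rising branch. So $\sigma$ is a sawtooth, and $S>0$ for the
signal without jumps. Here $x_1(d)=d/2-\mu\cos(\pi d)/(2\pi)$, which gives
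\[
\Psi=\frac1{2r}+\frac{\mu\cos2\pi r}{\pi r}.
\]
For $r=1/10$ and $\mu=1/2$ we get $\Psi\approx6.29$ and $N=6$. At the gain $A=\eps^{-7/6}$, the optimal
error is then $\eps^{1+o(1)}$ with jumps, for every $\lambda_0>0$, and at most $\eps^{2-o(1)}$ without
them. Thus, at high gain, the sensor and the local effective equation do not determine the order of the
filtering error.
\end{example}

\section*{Appendix A: Proof of Lemma \ref{low}}
Put $n=\lfloor T/t_*\rfloor\ge T/(2t_*)$. Revealing the phases $\eta_{jt_*}$, $0\le j\le n$, can only
decrease the error, and it reveals $X_0$. Given these phases, the increments of $(X,Y)$ on the $n$
intervals of length $t_*$ and on $[nt_*,T]$ are independent. So, given also $Y$, the displacements on
these intervals are independent, and the law of each depends only on the data of its own interval. By
stationarity,
\[
\Err(\kappa,T)\ge n\,\E\Var(\Delta\mid D).
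\]
Let $\pi_1$ and $\pi_2$ be the conditional probabilities, given $D$, that $\Delta=f(D)+1$ and that
$\Delta=f(D)$. Then
\[
\Var(\Delta\mid D)\ge\min_y\big(\pi_1(1-y)^2+\pi_2y^2\big)\ge\tfrac12\min(\pi_1,\pi_2).
\]
The event $F=\{\pi_1\le\pi_2\}$ is determined by $D$, so $\QQ_1(F)+\QQ_2(F^c)=1$. Therefore
\begin{align*}
\E\min(\pi_1,\pi_2)&=\PP\big(F,\ \Delta=f(D)+1\big)+\PP\big(F^c,\ \Delta=f(D)\big)\\
&\ge\rho\big(\QQ_1(F)-\tfrac14\big)+\rho\big(\QQ_2(F^c)-\tfrac14\big)=\rho/2 .
\end{align*}
The lemma follows. \qed

\section*{Appendix B: Proof of Lemma \ref{up}}
First let $T\le1/\rho$. Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given
$Y|_{[0,T]}$. Then $(X',Y)$ has the law of $(X,Y)$. With $\Delta=X_T-X_0$ and $\Delta'=X_T'-X_0'$,
\[
\E\Var(\Delta\mid Y)=\tfrac12\E(\Delta-\Delta')^2 .
\]
For each window contained in $[0,T]$, put $\zeta_j=0$ if $X$ is good in it. Otherwise put
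$\zeta_j=1+B^{-1}\osc X$, with the oscillation taken over that window. Define $\zeta_j'$ in the same way
for $X'$. There are at most $1/\rho$ windows, and $\zeta_j\le\zeta_j^2$. By (a) and the Markov property,
$\E\zeta_i\zeta_j\le\rho^2$ if $|i-j|\ge2$, and $\E\zeta_i\zeta_j\le\rho$ otherwise. Hence
$\E(\sum_j\zeta_j)^2\le4$, and the same holds for $\zeta'$.

By (b), $X-X'$ oscillates by at most $6B$ on a run of windows with $\zeta_j=\zeta_j'=0$. There are at
most $1+\sum_j(\zeta_j+\zeta_j')$ maximal runs of this kind. On any other window, $X-X'$ oscillates by
at most $3B(\zeta_j+\zeta_j')$. The part of $[0,T]$ not covered by windows has length at most $2H$, and
the displacements on it have $L^2$ norm at most $CH\le CB$. Adding up, we find
$\E\Var(\Delta\mid Y)\le CB^2$.

For $T>1/\rho$, divide $[0,T]$ into $k=\lceil\rho T\rceil$ equal intervals. Their length lies between
$1/2$ and $1/\rho$. Estimate the displacement on each by its conditional mean given the increments of
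$Y$ on that interval, and let $\epsilon_j$ be the error. By stationarity, $\E\epsilon_j=0$ and
$\E\epsilon_j^2\le CB^2$.

By \eqref{doeblin}, the time-one kernel of $\eta$ is a convex combination, with positive weight on the
first term, of the kernel $m(y)\,dy$ and a Markov kernel preserving $m$. So the semigroup of $\eta$
decays exponentially on mean-zero functions in $L^2(m)$. The Markov property gives
$|\E\epsilon_i\epsilon_j|\le CB^2e^{-|i-j|/C}$, and thus $\E(\sum_j\epsilon_j)^2\le CB^2k$. Since
$|X_0|\le1$, the first assertion follows. The same covariance bound for the centered displacements on
unit intervals gives $\Err(\kappa,T)\le\Var X_T\le CT$. \qed

\section*{Appendix C: Proof of Lemma \ref{geom}}
Call $(y,y')$ a \emph{state} if $\sigma(y)=\sigma(y')$, and call $d=y-y'$ its gap. We define a potential
$\Phi$ with values in $[0,\Psi]$. Put $\Phi=0$ if $d\le0$ and $\Phi=\Psi$ if $d\ge1$. If $0<d<1$, the
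interval $[y',y]$ contains exactly one critical point, and up to an integer translation there are two
possibilities.
\begin{itemize}
\item Type I: the critical point is a maximum, and $(y,y')=(x_1(d),x_2(d))$. Put $\Phi=\psi(d)$.
\item Type II: it is a minimum, and $(y,y')=(x_2(1-d)+1,\,x_1(1-d))$. Put $\Phi=\Psi-\psi(1-d)$.
\end{itemize}
Consider a step from a state $p$ to a state $q$, with increments $|\Delta y|\le kr$ and
$|\Delta y'|\le k'r$. It suffices to prove
\begin{equation}\label{step}
\Phi(q)-\Phi(p)\le(k-\tfrac12)_++(k'-\tfrac12)_+ .
\end{equation}
This is clear if $k+k'=0$, if $d_p\ge1$, or if $d_q\le0$. We exclude these cases.

\emph{Case 1: $d_p\le0$ or $d_q\ge1$.} For either type, $\Phi$ has slope at most $1/r$ as a function of
the gap, and slope $1/(2r)$ within distance $2r$ of $0$ and of $1$. The gap increases by at most
$(k+k')r$. So $\Phi(q)-\Phi(p)$ is at most $1/2$ if $k+k'=1$, and at most $k+k'-1$ if $k+k'\ge2$. This
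gives \eqref{step}.

\emph{Case 2: both gaps lie in $(0,1)$.} For such states each coordinate determines the other. So if
$kk'=0$, then $p=q$. If $k,k'\ge1$, then $\max(k,k')\le k+k'-1$, and it is enough to show that
\begin{equation}\label{lip}
r\big(\Phi(q)-\Phi(p)\big)\le\max(|\Delta y|,|\Delta y'|).
\end{equation}
We use $r\psi'\le x_1'$. If $p$ and $q$ enclose the same critical point, this gives \eqref{lip} at once.
Suppose next that the critical point of $q$ lies to the right of that of $p$.
\begin{itemize}
\item If $p$ has type I, then $y$ passes the lower end of the falling branch on which it starts. Hence
$\Delta y\ge r(\Psi-\Phi(p))$.
\item If $p$ has type II and $q$ has type I, then $y$ passes the upper end of the falling branch on
which it ends. Hence $\Delta y\ge r\Phi(q)$.
\item If both have type II, then $y$ crosses a whole falling branch. Hence $\Delta y\ge r\Psi$.
\end{itemize}
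Each of these implies \eqref{lip}. If the critical point of $q$ lies to the left, replace $\sigma(x)$ by
$-\sigma(-x)$ and $(y,y')$ by $(-y',-y)$. This preserves the slope condition and the gap, replaces
$\psi(d)$ by $\Psi-\psi(1-d)$, and exchanges the two types. So it preserves $\Phi$, and we are in the
situation just treated. \qed

\section*{Appendix D: Proof of Lemma \ref{gauss}}
Put $G^2=(1-s)g_1^2+sg_2^2$ and $l_g(\omega)=\log(1+g^2/\omega^2)$. A Gaussian integral gives, at
$\omega=\omega_k$,
\[
2\chi_k=l_G-(1-s)\,l_{g_1}-s\,l_{g_2},\qquad
2\partial_s\chi_k=\frac{g_2^2-g_1^2}{\omega^2+G^2}+l_{g_1}-l_{g_2}.
\]
Each term is monotone in $\omega$. Since $|g_2^2-g_1^2|\le G^2/\min(s,1-s)$, each is dominated by the
integrable function $C\log(1+C/\omega^2)$. So the Riemann sums with mesh $\pi/K$ converge uniformly for
bounded $g_1,g_2$, over either range of $k$ in the lemma. For $G>0$ the integrals are
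\[
\frac1\pi\int_0^\infty l_g\,d\omega=g,\qquad\frac1\pi\int_0^\infty\frac{d\omega}{\omega^2+G^2}=\frac1{2G},
\]
and for $G=0$ all terms vanish. Hence $K^{-1}\sum\chi_k\to h_s$ and
$K^{-1}\sum\partial_s\chi_k\to\partial_sh_s$. Differentiating the definition of $\chi_k$ gives
$\partial_s\chi_k=\int\varphi_k\log(\varphi_{2,k}/\varphi_{1,k})$. Thus
\[
\int\varphi_k\log\frac{\varphi_k}{\varphi_{1,k}}=\chi_k+(1-s)\,\partial_s\chi_k,\qquad
\int\varphi_k\log\frac{\varphi_k}{\varphi_{2,k}}=\chi_k-s\,\partial_s\chi_k ,
\]
and (a) follows.

The density $\varphi_k$ is centered normal. Its inverse variance is the average, with weights $s$ and
$1-s$, of the inverse variances of $\varphi_{1,k}$ and $\varphi_{2,k}$. So the ratio $q$ of its variance
to that of $\varphi_{i,k}$ is at most $1/\min(s,1-s)$. The reweighting multiplies the variance of $V$ by
$q$ and keeps the conditional law of $(\beta,w)$ given $V$. Hence $(\beta,w)$ stays centered Gaussian,
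with variances at most $1+q$. Finally, the variance of $\log(\varphi_k/\varphi_{i,k})(V)$ is $(q-1)^2/2$.
This proves (b). \qed

\end{document}
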